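\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,fullpage}
\numberwithin{equation}{section}
\def\e{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{The Sampling Entropy of an Arbitrary Compact Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Q\subset\R^d$ be compact. Let $N(\e,p,Q)$ be the least number of exact Gaussian linear measurements from which each fixed $x\in Q$ can be recovered with accuracy $\e$ and probability $p$. Batenkov, Friedland and Yomdin bounded this ``sampling entropy'' by the Kolmogorov entropy of $Q$. We determine it for every $Q$, up to factors $1+\eta$ in the number of measurements and in the accuracy, and up to an additive constant which depends on $\eta$ and $p$ but not on $Q$, $d$ or $\e$. The answer is a variational formula involving only observations of $x$ in white noise. In particular, recovery has a sharp threshold on every class. If the accuracy is prescribed only up to a factor depending on $\eta$, the answer is a Hausdorff dimension of $Q$ at scale $\e$. The main tool is a dimension-free replica formula for noisy Gaussian linear estimation, valid for every prior with support of bounded diameter.
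\end{abstract}

\maketitle

\section{Introduction}

This paper determines how many random linear measurements are needed to recover a signal from a given class. The class is a nonempty compact set $Q\subset \R^d$, and nothing else is assumed about it. The measurements of $x$ are the coordinates of $Gx$, where $G$ is an $N\times d$ matrix with independent standard Gaussian entries. A \emph{decoder} is a Borel function $\hat x$ of $(G,Gx)$ and, possibly, of independent random variables.

\begin{definition}[\cite{BFY}]
For $\e>0$ and $0<p<1$, the sampling entropy $N(\e,p,Q)$ is the least $N$ for which some decoder satisfies $\PP(|\hat x-x|\le\e)\ge p$ for each $x\in Q$.
\end{definition}

In \cite{BFY} the class lies in a Hilbert space. It is measured by projecting onto a uniformly random subspace of a finite-dimensional approximating space $V_d$. This is equivalent to Gaussian measurements of its projection to $V_d$. None of our constants depends on $d$.

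Batenkov, Friedland and Yomdin proved that $N(\e,p,Q)\le\frac{20}{1-p}H(\e/6,Q)$, where $H(\e,Q)$ is the binary logarithm of the covering number of $Q$ by $\e$-balls. They gave no lower bound for exact measurements, and they asked how the geometry of $Q$ could be used to improve their estimate. Entropy itself cannot be the answer, since one measurement identifies the points of any finite set.

\smallskip

We express the answer through a simpler experiment. Let $W_t$ be a standard Brownian motion in $\R^d$, so that $tx+W_t$ is an observation of $x$ in white noise. For a compactly supported probability measure $\mu$ (a \emph{prior}) put
$$
\iota_\mu(x,t)=-\E\log\int \exp\Big(\langle W_t,x'-x\rangle-\frac t2|x'-x|^2\Big)\,d\mu(x').
$$
This is the Kullback--Leibler divergence of the law of $tx+W_t$ from the $\mu$-mixture of such laws. It is a smoothed version of $-\log\mu(B(x,\rho))$, where $B(x,\rho)$ denotes the closed ball.

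\begin{definition}\label{defD}
A point $x\in\operatorname{supp}\mu$ is $(n,r)$-unresolved if the function
$$
t\longmapsto \iota_\mu(x,t)-\frac n2\log t,\qquad 0<t<\infty,
$$
attains its minimum at some $t\le n/r^2$. A real number $n\ge1$ is $(\e,L)$-admissible for $Q$ if there are $r\ge\e$ and a prior $\mu$ on $Q$, with support of diameter at most $Lr$, whose $(n,r)$-unresolved points have mass at least $1/2$. We denote by $D_L(\e,Q)$ the supremum of the admissible $n$, or $0$ if there are none.
\end{definition}

To see the meaning of $r$, take $\mu=\mathcal N(0,I/k)$ on $\R^k$, ignoring its unbounded support. If $|x|=1$ then $\iota_\mu(x,t)=\frac k2\log(1+t/k)$. For $n<k$ the minimum is attained where $n/t=1-n/k$. This is the mean squared length of the part of $x$ that $n$ random measurements do not see.

Our main result says that this rule is correct for every class.

\begin{theo}\label{main}
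For each $0<\eta<1$ there is $L_0$ with the following property. For $L\ge L_0$ and $0<p<1$ there is $C=C(\eta,L,p)$ such that, for all $d$, all compact $Q\subset\R^d$ and all $\e>0$,
$$
(1-\eta)\,D_L\big((1+\eta)\e,Q\big)-C\ \le\ N(\e,p,Q)\ \le\ (1+\eta)\,D_L\big((1-\eta)\e,Q\big)+C .
$$
\end{theo}

The parameter $L$ only localizes the priors, and one may take $L=L_0(\eta)$. Since $D_L$ does not involve $p$, every class has a sharp threshold.

\begin{corollary}
For $\eta,p,p'\in(0,1)$ there is $C=C(\eta,p,p')$ such that, for all $d$, $Q$ and $\e$,
$$N((1+\eta)\e,p',Q)\le(1+\eta)N(\e,p,Q)+C.$$
\end{corollary}

If a constant factor in the accuracy is allowed, the answer becomes purely metric. Let $\HH^s(S)$ be the Hausdorff content of $S$, i.e. the infimum of $\sum r_i^s$ over countable covers of $S$ by balls of radii $r_i>0$.

\begin{definition}
The set $Q$ is $(s,\e)$-thin if $\HH^s(Q\cap B)\le (R/2)^s$ for every ball $B$ of radius $R\ge\e$. This property persists when $s$ increases. The infimum of such $s>0$ is denoted by $\dim(\e,Q)$.
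\end{definition}

\begin{theo}\label{geom}
For $\eta,p\in(0,1)$ there are $K=K(\eta)$ and $C=C(\eta,p)$ such that, for all $d$, all compact $Q\subset\R^d$ and all $\e>0$,
$$
(1-\eta)\dim(K\e,Q)-C\ \le\ N(\e,p,Q)\ \le\ (1+\eta)\dim(\e/K,Q)+C .
$$
\end{theo}

The central step of the proofs concerns noisy measurements. Let $X$ have law $\mu$, and let $g_i\in\R^d$ and $z_i\in\R$ be standard Gaussian. Suppose we observe
$$
(g_i,y_i),\quad y_i=\langle g_i,X\rangle+\sigma z_i\quad(i\le k),\qquad\text{and}\qquad Y_t=tX+W_t ,
$$
where $X,g_i,z_i,W$ are independent. Let $\pi_{k,t}$ be the posterior law of $X$, and let $\Lambda(k,t)=\log\frac{d\pi_{k,t}}{d\mu}(X)$ be the information density. Put $\varphi(u)=u-1-\log u$ and
$$
\Psi_x(N,t)=\min_{v>0}\Big\{\iota_\mu(x,t+v)+\frac N2\,\varphi\Big(\frac{\sigma^2v}N\Big)\Big\}.
$$

\begin{theo}\label{replica}
Fix $L,\sigma>0$. As $N\to\infty$,
$$
\E\,\big|\Lambda(N,t)-\Psi_X(N,t)\big|=o(N),
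$$
uniformly in $d$, in $0\le t\le N$, and in all priors whose support has diameter at most $L$.
\end{theo}

Section \ref{tools} contains auxiliary lemmas. Theorem \ref{replica} is proved in Section \ref{secrep}, and Theorems \ref{main} and \ref{geom} in Section \ref{secmain}. Examples are given in Section \ref{secex}.

\subsection{Some references}

Jalali and Maleki \cite{JM} give upper bounds on the number of measurements in terms of compression rates. Recovery with zero error is related to Minkowski and Hausdorff dimensions in \cite{ABDKR,BGS}. For signals with independent coordinates, Wu and Verd\'u \cite{WV} relate it to the information dimension. Sharp thresholds for a random subspace to meet a convex cone are proved in \cite{ALMT,OT}. A connection between compressed sensing and minimax denoising was put forward by Donoho, Johnstone and Montanari \cite{DJM}. We know of no earlier matching bounds for the recovery of an arbitrary class at a finite accuracy.

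For priors with independent identically distributed coordinates, the formula in Theorem \ref{replica} is the replica prediction of Tanaka and of Guo and Verd\'u. It was proved in \cite{RP,BMDK,BKMMZ}, and extended to certain multi-layer priors, see \cite{CX}. The new point here is that the prior is arbitrary and the dimension unrestricted. For this the minimum must be taken separately at each $x$.

Several ideas in our proof are borrowed. Adding one measurement at a time, with a conditional central limit theorem, follows Reeves and Pfister \cite{RP}. The characteristic curves are the adaptive interpolation of Barbier and Macris \cite{BM}, in the Hamilton--Jacobi form of Mourrat \cite{Mou}. The identities in $t$ are those of \cite{Ver,Eld}. The energy estimate in Section \ref{secmain} comes from the classical projection theorems \cite{Mat}. The final selection of a candidate is the Johnson--Lindenstrauss argument of \cite{BFY}.

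\section{Covers, decoders and information}\label{tools}

Below, $\phi_\sigma$ is the centered Gaussian density of standard deviation $\sigma$, $h$ is differential entropy, and $I$ is mutual information.

Let $m_t$ be the posterior mean under the prior $\mu$, computed from the observation $tx+W_t$. It\^o's formula gives
\begin{multline}\label{ito}
-\log\int e^{\langle W_t,x'-x\rangle-t|x'-x|^2/2}\,d\mu(x')\\
=\frac12\int_0^t|x-m_b|^2\,db+\int_0^t\langle x-m_b,dW_b\rangle .
\end{multline}
Hence $\iota_\mu(x,\cdot)$ is nondecreasing and of class $C^1$. If $x\in\operatorname{supp}\mu$ and the support has diameter at most $L$, its derivative is at most $L^2/2$. Restricting the integral to a ball and using Jensen's inequality, we also get
\begin{equation}\label{ball}
\iota_\mu(x,t)\le-\log\mu(B(x,\rho))+t\rho^2/2 .
\end{equation}

\begin{lemma}\label{dec}
For $0<\eta<1$ and $A\ge1$ there is $c=c(\eta,A)\in(0,1)$ with the following property. Let $s\ge1$, and let $B(x_i,r_i)$ be countably many balls such that $0<r_i\le c\e$ and
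$$
\sum_{|x_i-x|\le R}r_i^s\le(AR)^s\qquad\text{for all $x$ and all } R\ge\e .
$$
If $N\ge(1+\eta)s$, some decoder recovers each point of their union with accuracy $\e$, with probability at least $1-2e^{-N/2}$.
\end{lemma}

\begin{proof}
Output the first $x_i$ with $|Gx_i-Gx|\le2r_i\sqrt N$, or $0$ if there is none. A ball containing $x$ fails this test with probability at most $e^{-N/2}$. Any ball passes it with probability at most $(4r_i/|x_i-x|)^N$. The sum of these bounds over $2^j\e<|x_i-x|\le2^{j+1}\e$ is at most $(8A)^N(c2^{-j})^{N-s}$. Since $N-s\ge\eta N/2$, the total over $j\ge0$ is at most $e^{-N}$ for small $c$.
\end{proof}

\begin{lemma}\label{cover}
If $Q$ is $(s,\e)$-thin and $s\ge1$, then $Q$ is covered by balls $B(x_i,r_i)$ such that $r_i<\e$ and $\sum_{|x_i-x|\le R}r_i^s\le(2R)^s$ for all $x$ and all $R\ge\e$.
\end{lemma}

\begin{proof}
Take a cover with $\sum r_i^s\le\HH^s(Q)+\e^s/4$. A subfamily contained in a ball $B$ of radius $R\ge\e$ has $\sum r_i^s\le(R/2)^s+\e^s/4$. Otherwise we could replace it by a nearly optimal cover of $Q\cap B$ and go below $\HH^s(Q)$. Applied to a single ball, this gives $r_i<\e$. Applied to $B(x,2R)$, it gives the second assertion.
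\end{proof}

\begin{lemma}\label{deep}
For $0<\eta<1$ and $A\ge1$ there is $T=T(\eta,A)\ge1$ with the following property. For every prior $\mu$ and every $n\ge1$, the set
$$
\Big\{x:\ \iota_\mu(x,un)\le\frac n2\log u+An\ \text{ for some }u\ge T\Big\}
$$
is covered by balls whose radii satisfy $\sum(A\rho_i)^{(1+\eta)n}\le e^{-n}$.
\end{lemma}

\begin{proof}
We first show that $\{x:\iota_\mu(x,t)\le\ell\}$ is covered by at most $e^{\ell+3}$ balls of radius $\rho=4\sqrt{(\ell+3)/t}$. Otherwise it contains $M=\lceil e^{\ell+2}\rceil$ points at mutual distances greater than $\rho$. Choose one of them uniformly and observe it in white noise. The mutual information is at most $\ell$. The nearest point rule errs with probability at most $Me^{-t\rho^2/8}\le e^{-\ell-3}$. This contradicts Fano's inequality.

Apply this with $t=e^jn$ and $\ell=n(j+1)/2+An$, for the integers $j\ge\lfloor\log T\rfloor$. By monotonicity in $t$, the resulting balls cover our set. Those of level $j$ contribute at most $(C(j+1)e^{-\eta j/2})^n$ to the sum, where $C$ depends only on $A$. It remains to take $T$ large.
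\end{proof}

\begin{lemma}\label{frost}
For $0<\eta<1$ there is $K_1\ge1$ with the following property. If $n\ge1$ and $Q$ is not $((1+\eta)n,K_1\e)$-thin, then $n$ is $(\e,L)$-admissible for every $L\ge2K_1$.
\end{lemma}

\begin{proof}
We use Howroyd's form of Frostman's lemma \cite[8.16, 8.17]{Mat}: a compact set $S$ with $\HH^s(S)>0$ carries a probability measure with $\mu(B(y,\rho))\le(C_0\rho)^s/\HH^s(S)$ for all balls, where $C_0\ge1$ is absolute.

Put $s=(1+\eta)n$, $A=2C_0$, $T=T(\eta,A)$ and $K_1=\sqrt T$. Take a ball of radius $R\ge K_1\e$ which violates thinness, and rescale so that $R=1$. We get a prior on $Q$, with support of diameter at most $2$, such that $\mu(B(y,\rho))\le(A\rho)^s$. The set of Lemma \ref{deep} has mass at most $e^{-n}<1/2$. At the other points of the support,
$$
\iota_\mu(x,un)-\frac n2\log u>An\ge\iota_\mu(x,n)\qquad(u\ge T).
$$
So these points are $(n,1/K_1)$-unresolved.
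\end{proof}

The next lemma shows that a weak white noise observation can be guessed.

\begin{lemma}\label{genie}
Let $\mathcal D$ be data such that $(X,\mathcal D)$ is independent of $W$, and let $\hat x_0$ be a function of $\mathcal D$. Let $\Omega$ be an event determined by $(X,\mathcal D)$ on which $|X-\hat x_0|\le R$. Suppose that a finite list $\mathcal L$, computed from $\mathcal D$ and the path $(Y_b)_{b\le t}$, satisfies $\PP(\Omega,\ \operatorname{dist}(X,\mathcal L)>\e)\le\beta$.

Compute the list from $\lceil4e^{tR^2}\log(1/\beta)\rceil$ independent Brownian paths with drift $\hat x_0$ in place of $Y$. The union $\mathcal L'$ of these lists satisfies $\PP(\Omega,\ \operatorname{dist}(X,\mathcal L')>\e)\le3\beta$.
\end{lemma}

\begin{proof}
Condition on $(X,\mathcal D)$. On $\Omega$, outside an event of probability $2\beta$, the true path succeeds with conditional probability at least $1/2$. The density of its law with respect to that of a simulated path has second moment $e^{t|X-\hat x_0|^2}$. By the Cauchy--Schwarz inequality, each simulated path succeeds with probability at least $e^{-tR^2}/4$.
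\end{proof}

\begin{lemma}\label{cont}
For $A,\beta>0$ there is $\beta'>0$ with the following property. Let $f,\tilde f$ be random probability densities on $\R$, and put $M=\int(1+y^2)(f+\tilde f)\,dy+\|f\|_2^2+\|\tilde f\|_2^2$. If $\E M^{1/2}\le A$ and $\E\min(1,\|f-\tilde f\|_2)\le\beta'$, then $\E|h(f)-h(\tilde f)|\le\beta$.
\end{lemma}

\begin{proof}
We have $-\log\|f\|_2^2\le h(f)\le\frac12\log(2\pi e\int y^2f)$, so we may discard the event that $M$ is large. For bounded $M$, the inequality $|u\log u|\le C(u^{3/4}+u^{3/2})$ and H\"older's inequality make the contribution of $|y|>R$ uniformly small for large $R$. On $|y|\le R$ use
$$|u\log u-v\log v|\le C\big(|u-v|^{1/2}+|u-v|(u+v)\big).\qedhere$$
\end{proof}

\section{The replica formula for an arbitrary prior}\label{secrep}

In this section we prove Theorem \ref{replica}. Constants depend only on $L$ and $\sigma$. Put $T=3+\sigma^{-2}$. The minimum defining $\Psi$ is attained at some $v\le N/\sigma^2$, because $\varphi$ increases on $[1,\infty)$. Translate $\mu$ so that its support contains $0$.

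\smallskip

\noindent{\bf 1. Reduction to a thin shell.} Condition the prior on the label $J=\lfloor N|X|^2/L^2\rfloor$, which takes at most $N+1$ values. This changes $\Lambda(k,t)$ by the difference of the logarithms of the prior and posterior probabilities of the true label. So the change has $L^1$ norm at most $2\log(N+1)$. The same bound follows for $\iota_\mu(X,t)$ at each $t$.

Using a grid of step $\sqrt N$ in $[0,TN]$ and the Lipschitz bound in $t$, we see that $\Psi_X$ changes by $o(N)$ in $L^1$. We may therefore assume that $|x|\le L$ on the support, and that $|x|^2$ varies there by at most $L^2/N$.

\smallskip

\noindent{\bf 2. Notation.} Write $m=m_{k,t}$ for the mean of $\pi_{k,t}$, $\Sigma$ for its covariance, and $V=\tr\Sigma$. Put
$$
F(k,t)=\E[\Lambda(k,t)\mid X],\qquad \zeta(k,t)=2\partial_tF(k,t).
$$
Then $F(0,t)=\iota_\mu(X,t)$. The difference $\Lambda(k,t)-\Lambda(k,0)$ is given by \eqref{ito} with the prior $\pi_{k,0}$. Hence $\zeta=\E[\,|X-m|^2\mid X]\in[0,L^2]$.

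The means $m_{k,t}$ form a martingale in each index. In $t$ its quadratic variation is $\int\tr\Sigma^2\,dt$. Thus, for fixed $k$ and for fixed $t$ respectively,
\begin{equation}\label{mart}
\int_0^\infty\E\tr\Sigma^2\,dt\le L^2,\qquad\sum_k\E|m_{k+1,t}-m_{k,t}|^2\le L^2 .
\end{equation}
We write $\xi\approx\xi'$ if $\E|\xi-\xi'|$, averaged over $0\le k<N$ and $0\le t\le TN$, tends to $0$ uniformly in $\mu$ and $d$.

\smallskip

\noindent{\bf 3. Concentration given $X$.} Let $(g,z)$ define one more measurement. Let $f$ be the density of $\xi=\langle g,X-m\rangle+\sigma z$, conditional on $g$ and the previous observations. By Bayes' formula,
\begin{equation}\label{row}
\Lambda(k+1,t)-\Lambda(k,t)=\log\phi_\sigma(\sigma z)-\log f(\xi).
\end{equation}
Here $f\le1/\sigma$, and $\PP(f(\xi)<e^{-u})\le\PP(|\xi|>e^{u/2})+2e^{-u/2}$. So \eqref{row} has bounded second moment. By symmetry, the same holds for the effect of deleting any one measurement.

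As a function of $W_t$, the quantity $\Lambda(k,t)$ is $L$-Lipschitz. The Efron--Stein inequality and the Gaussian Poincar\'e inequality now give
\begin{equation}\label{conc}
\E\big(\Lambda(k,t)-F(k,t)\big)^2\le CN\qquad(k\le N,\ t\le(T+1)N).
\end{equation}

Put $w=N^{3/4}$. The martingale property gives $\int_0^\infty\E|m_{k,t+w}-m_{k,t}|^2dt\le wL^2$. Together with \eqref{ito}, this yields
$$
|X-m|^2\approx\frac2w\big(\Lambda(k,t+w)-\Lambda(k,t)\big).
$$
By \eqref{conc}, the right side is within $O(N^{-1/4})$ of a function of $X$ in $L^1$. Consequently
\begin{equation}\label{zeta}
|X-m|^2\approx\zeta(k,t).
\end{equation}

\smallskip

\noindent{\bf 4. The value of one measurement.} Let $X'$ be a second, conditionally independent, sample from the posterior. The conditional second moment of $\langle X-m,X'-m\rangle$ is $\tr\Sigma^2$. By Step 1, the conditional variance of $|X-m|^2=|X|^2-2\langle X,m\rangle+|m|^2$ is at most $2L^4/N^2+8L^2(\tr\Sigma^2)^{1/2}$. So \eqref{mart} gives
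\begin{equation}\label{shell}
|X-m|^2\approx V,\qquad|X-X'|^2\approx2V .
\end{equation}

Let $\tilde f$ be the centered Gaussian density of variance $V+\sigma^2$. Integrating over $g$, we find that $\sqrt{2\pi}\,\E_g\|f-\tilde f\|_2^2$ is the posterior expectation of
$$
(|X-X'|^2+2\sigma^2)^{-1/2}-2(|X-m|^2+V+2\sigma^2)^{-1/2}+(2V+2\sigma^2)^{-1/2}.
$$
This is $\approx0$ by \eqref{shell}. Lemma \ref{cont} gives $h(f)\approx h(\tilde f)$.

Since $\E_g\int y^2f=V+\sigma^2$, the divergence $\mathrm{KL}=\int f\log(f/\tilde f)$ satisfies $\E_g\mathrm{KL}=h(\tilde f)-\E_gh(f)\approx0$. By Pinsker's inequality, $\int f|\log(f/\tilde f)|\le\mathrm{KL}+\sqrt{2\mathrm{KL}}$. We may thus replace $f$ by $\tilde f$ in \eqref{row}. The average over $(g,z)$ then becomes
$$
\Theta(V)+\frac{|X-m|^2-V}{2(V+\sigma^2)},\qquad\text{where }\ \Theta(u)=\frac12\log\Big(1+\frac u{\sigma^2}\Big).
$$
Now condition on $X$ and use \eqref{zeta} and \eqref{shell}. We obtain
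$$F(k+1,t)-F(k,t)\approx\Theta(\zeta(k,t)).$$

Extend $F$, and with it $\zeta$, to real values of $k$ by linear interpolation. By \eqref{mart}, $\zeta(k+1,t)\approx\zeta(k,t)$. Therefore the residual $\mathcal R=\partial_kF-\Theta(\zeta)$ satisfies
\begin{equation}\label{HJ}
\E\int_0^N\!\!\int_0^{TN}|\mathcal R|\,dt\,dk=o(N^2).
\end{equation}

We also need a one-sided b| bound on $\partial_t\zeta$. In the left side of \eqref{ito}, write $t=\lambda^2$ and replace $W_t$ by $\lambda W_1$. Its second derivative in $\lambda$ is a posterior mean of $|x'-x|^2$ minus a variance, so it is at most $L^2$. Thus $F$ is smooth in $t>0$ and $4t\,\partial_t^2F+2\partial_tF\le L^2$. In particular
\begin{equation}\label{semi}
\partial_t\zeta\le L^2/(2t).
\end{equation}

\smallskip

\noindent{\bf 5. Characteristics.} Fix $X$. For a $C^1$ path $\gamma:[0,N]\to(0,TN]$ we have
\begin{equation}\label{path}
F(N,\gamma(0))=\iota_\mu(X,\gamma(N))+\int_0^N\Big(\Theta(\zeta)-\frac{\dot\gamma\,\zeta}2+\mathcal R\Big)\,db ,
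\end{equation}
where $\zeta$ and $\mathcal R$ are evaluated at $(N-b,\gamma(b))$. For $\kappa>0$,
$$
\Theta(\zeta)-\kappa\zeta/2\le\varphi(\sigma^2\kappa)/2,\qquad\text{with equality for }\kappa=(\zeta+\sigma^2)^{-1}.
$$

Fix $0<\theta<1$, and let $t'=\gamma(0)$ range over $[t+\theta N,t+2\theta N]$. Both $F(N,\cdot)$ and $\Psi_X(N,\cdot)$ are $L^2/2$-Lipschitz. Write $\|\mathcal R\|_1$ for the double integral in \eqref{HJ}.

First take the straight paths $\gamma(b)=t'+bv/N$, where $v\le N/\sigma^2$ realizes $\Psi_X(N,t)$. Averaging \eqref{path} over $t'$ gives
$$
F(N,t)\le\Psi_X(N,t)+2L^2\theta N+\|\mathcal R\|_1/(\theta N).
$$

Next take the solutions of $\dot\gamma=(\zeta+\sigma^2)^{-1}$. They stay below $TN$. Since $\varphi$ is convex, \eqref{path} and Jensen's inequality give $F(N,t')\ge\Psi_X(N,t')+\int\mathcal R\,db$. By \eqref{semi},
$$
\partial\gamma(b)/\partial t'\ge c_\theta:=\exp\big(-L^2/(2\sigma^4\theta)\big).
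$$
Averaging over $t'$ and changing variables, we get
$$
F(N,t)\ge\Psi_X(N,t)-2L^2\theta N-\|\mathcal R\|_1/(c_\theta\theta N).
$$
Use \eqref{conc} and \eqref{HJ}, let $N\to\infty$, and then let $\theta\to0$. This proves Theorem \ref{replica}. \qed

\section{Sampling meets denoising}\label{secmain}

Fix $0<\eta\le1/20$, $L\ge1$ and $0<p<1$. We rescale Theorem \ref{replica} by writing $N=an$, $t=\tau n$ and $\psi(u)=\iota_\mu(x,un)/n$. Up to a term independent of $\tau$,
$$
\Psi_x(N,t)=n\min_{u>\tau}\Phi_\tau(u),\qquad
\Phi_\tau(u)=\psi(u)+\frac{\sigma^2}2(u-\tau)-\frac a2\log(u-\tau).
$$
Note that
\begin{equation}\label{diff}
\Phi_\tau(u)-\Phi_0(u)=\frac a2\log\frac u{u-\tau}-\frac{\sigma^2\tau}2 .
\end{equation}

\subsection{The lower bound}

\begin{proposition}\label{lower}
There is $n_0=n_0(\eta,L,p)$ such that, if $n\ge n_0$ is $(\e,L)$-admissible, then $N((1-3\eta)\e,p,Q)>\lfloor(1-\eta)n\rfloor$.
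\end{proposition}

\begin{proof}
Take $\mu$ and $r$ from Definition \ref{defD}. Rescale so that $r=1$, and translate so that $0\in\operatorname{supp}\mu$. Let $U$ be the closed set of unresolved points. Put
$$
N=\lfloor(1-\eta)n\rfloor,\qquad\tau=\eta^2/(2L^2),\qquad t=\tau n .
$$
For large $n$ we have $1-2\eta\le a\le1-\eta$. We introduce the noisy data $y=GX+\sigma Z$, with $Z=(z_1,\dots,z_N)$. The level $\sigma\le\sqrt\eta$ is chosen in Step 3.

\smallskip

\noindent{\bf 1. The noisy data leave much to be learned from $Y_t$.}
For $x\in U$, the function $\psi(u)-\frac12\log u$ has a global minimum at some $u_*\le1$. Since $\psi'\le L^2/2$, we have $u_*\ge L^{-2}$. Let $u$ minimize $\Phi_\tau$. If $u>u_*$, then $\Phi_\tau(u)\le\Phi_\tau(u_*)$ gives
$$
\log\frac u{u_*}\le2\big(\psi(u)-\psi(u_*)\big)\le a\log\frac{u-\tau}{u_*-\tau}\le(1-\eta)\log\frac u{u_*}+\eta^2 .
$$
So in every case $u\le e^\eta$. By \eqref{diff},
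$$\Psi_x(N,t)-\Psi_x(N,0)\ge\frac t2(ae^{-\eta}-\sigma^2)\ge\frac t2(1-4\eta).$$
Theorem \ref{replica} shows that on $\{X\in U\}$, outside an event of probability $o(1)$,
\begin{equation}\label{much}
\Lambda(N,t)-\Lambda(N,0)\ge\frac t2(1-4\eta)-\frac{\eta t}8 .
\end{equation}

\smallskip

\noindent{\bf 2. Exact posteriors do not concentrate at small scales.}
For $x\in U$ and $\rho\le1$ we have $\psi(\rho^{-2})\ge\log(1/\rho)$. Let $\nu$ be $\mu$ conditioned on $U$. By \eqref{ball},
\begin{equation}\label{fr}
\nu(B(x,\rho))\le2(2\rho)^n\qquad(x\in U,\ \rho\le1).
\end{equation}
Let $\pi$ be the posterior under the prior $\nu$, given $Y_t$ and $N-1$ \emph{exact} measurements. Put
$$
w(x,x')=|x-x'|^{-1}1_{\{|x-x'|<\delta\}},\qquad\mathcal E=\iint w\,d\pi\,d\pi .
$$
We claim that $\E\,\mathcal E^{1/2}\le e^{-n}$ for a suitable $\delta=\delta(\eta,L)<1$.

First consider any prior $\lambda$ on $B(0,L)$ and its posterior $\lambda'$ given $k$ exact measurements. Then
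\begin{equation}\label{energy}
\Big(\E\Big(\iint w\,d\lambda'd\lambda'\Big)^{1/2}\Big)^2\le\iint w(x,x')\Big(\frac{3L}{|x-x'|}\Big)^kd\lambda\,d\lambda .
\end{equation}
To prove this, add noise of level $\varsigma\le L$ to the measurements. The expectation on the left becomes
$$
\E\int_{\R^k}\Big(\iint w\,\phi_\varsigma(y-Gx)\,\phi_\varsigma(y-Gx')\,d\lambda\,d\lambda\Big)^{1/2}dy .
$$
Apply the Cauchy--Schwarz inequality with the weight $e^{|y|^2/8L^2}$. For fixed $x,x'$, both resulting factors split over the rows. Each row contributes $\sqrt{8\pi}L$ to one factor, and at most $\sqrt2\,(2\pi)^{-1/2}|x-x'|^{-1}$ to the other. For the latter bound, write
$$
\phi_\varsigma(y-\alpha)\phi_\varsigma(y-\alpha')=\phi_{\sqrt2\varsigma}(\alpha-\alpha')\,\phi_{\varsigma/\sqrt2}\Big(y-\frac{\alpha+\alpha'}2\Big),
$$
with $\alpha=\langle g,x\rangle$ and $\alpha'=\langle g,x'\rangle$. The first factor has mean at most $(2\pi)^{-1/2}|x-x'|^{-1}$. Weighting the law of $g$ by it only decreases the covariance, so $y$ becomes a centered Gaussian variable of variance at most $2L^2$.

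Now let $\varsigma\to0$, realizing the noise by a Brownian motion at time $\varsigma^2$. By martingale convergence, the posteriors converge weakly to $\lambda'$ almost surely. As $w$ is lower semicontinuous, Fatou's lemma gives \eqref{energy}.

We apply \eqref{energy} to the posterior $\lambda$ of $\nu$ given $Y_t$ alone. Let $\bar x$ be the mean of $\nu$. Jensen's inequality gives $\frac{d\lambda}{d\nu}(x)\le\exp(\langle Y_t,x-\bar x\rangle+tL^2/2)$, and hence $\E\,\frac{d\lambda}{d\nu}(x)\frac{d\lambda}{d\nu}(x')\le e^{5tL^2}\le e^n$. Summing \eqref{fr} over dyadic shells, we obtain for $\eta n\ge1$
$$
(\E\,\mathcal E^{1/2})^2\le e^n(3L)^n4^{n+1}\delta^{\eta n}.
$$
This proves the claim.

\smallskip

\noindent{\bf 3. Revealing the noise costs little.}
We keep the prior $\nu$. Let $f$ be the density of $\langle g,x\rangle$ under $\pi$, where $g$ is a new Gaussian row. By Plancherel's theorem $f$ exists almost surely, and
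$$
\E_g\|f\|_2^2\le\delta^{-1}+\mathcal E,\qquad\E_g\|f-f*\phi_\sigma\|_2^2\le\sigma^2\delta^{-3}+\mathcal E .
$$
Indeed, put $\rho=|x-x'|$. Up to the factor $(2\pi)^{-1/2}$, the two left sides are the $\pi\otimes\pi$-integrals of $\rho^{-1}$ and of
$$\rho^{-1}-2(\rho^2+\sigma^2)^{-1/2}+(\rho^2+2\sigma^2)^{-1/2}\le\min(\rho^{-1},\sigma^2\rho^{-3}).$$

The $z_i$ are independent of each other and of $(X,G,Y_t)$. So the chain rule gives
\begin{align*}
I_\nu(Z;y\mid G,Y_t)&\le\sum_{i\le N}I_\nu\big(z_i;y_i\mid G,Y_t,(\langle g_j,X\rangle)_{j\ne i}\big)\\
&=N\,\E\big[h(f*\phi_\sigma)-h(f)\big].
\end{align*}
By Step 2 and Lemma \ref{cont}, we can fix $\sigma=\sigma(\eta,L,p)$ so that, for large $n$,
\begin{equation}\label{little}
I_\nu(Z;y\mid G,Y_t)\le p\eta t/100 .
\end{equation}

\smallskip

\noindent{\bf 4. Conclusion.}
We return to the prior $\mu$. Suppose that a decoder using $N$ exact measurements has accuracy $1-3\eta$ with probability at least $p$ at each point of $Q$. After fixing its auxiliary randomness, we have
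\begin{equation}\label{succ}
\PP(X\in U,\ |\hat x-X|\le1-3\eta)\ge p/2 .
\end{equation}
Put $\mathcal D=(G,y)$ and $S=(1_U(X),\,1_U(X)Z)$. Redefine $\hat x=0$ when $X\notin U$. Then $\hat x$ is a function of $(\mathcal D,S)$. By the chain rule and \eqref{little},
$$I(Y_t;S\mid\mathcal D)\le\log2+p\eta t/100 .$$

Let $q_x$ be the density of $tx+W_t$, and let $q(\cdot\mid\cdot)$ denote conditional densities of $Y_t$. Then
$$
\Lambda(N,t)-\Lambda(N,0)=\log\frac{q_X(Y_t)}{q_{\hat x}(Y_t)}+\log\frac{q_{\hat x}(Y_t)}{q(Y_t\mid\mathcal D,S)}+\log\frac{q(Y_t\mid\mathcal D,S)}{q(Y_t\mid\mathcal D)} .
$$
The first term equals $\frac t2|X-\hat x|^2+\langle W_t,X-\hat x\rangle$, and $W_t$ is independent of $(X,\hat x)$. The exponential of the second term has expectation at most $1$. So on the event in \eqref{succ} their sum is at most $\frac t2(1-5\eta)+\eta t/8$, except with probability $o(1)$.

The positive part of the third term has expectation at most $I(Y_t;S\mid\mathcal D)+1$. It therefore exceeds $\eta t/8$ with probability at most $0.08p+o(1)$.

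These two upper bounds are incompatible with \eqref{much}. Hence the event in \eqref{succ} has probability at most $0.08p+o(1)$, a contradiction.
\end{proof}

\subsection{The reconstruction}

\begin{proposition}\label{upper}
There is $L_0=L_0(\eta)$, and for $L\ge L_0$ there is $n_0=n_0(\eta,L,p)$, with the following property. If $n\ge n_0$ is not $(\e,L)$-admissible, then $N((1+8\eta)\e,p,Q)\le(1+5\eta)n$.
\end{proposition}

\begin{proof}
Rescale so that $\e=1$. Put
$$
s=(1+\eta)n,\qquad N=\lceil(1+3\eta)n\rceil,\qquad\beta=(1-p)/30,\qquad\kappa=c_1\eta^3,
$$
where $c_1$ is a small absolute constant. Then $N\ge(1+\eta)s$, and $a\le1+4\eta$ for large $n$. We first build short lists of candidates for a given prior.

\smallskip

\noindent{\bf I. Local lists.}
Let $\mu$ be a prior on $Q$ with support of diameter at most $L$. We construct from $N$ measurements a list of at most $Ce^{\kappa n}$ points, with $C=C(p)$, which comes within $1+4\eta$ of $X$ with probability at least $1-6\beta$.

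Put $A=\max(L^2,1/c(\eta,1))$, $T=T(\eta,A)$ and $\sigma^2=\eta^2/T$. Suppose that $x\in\operatorname{supp}\mu$ is not $(n,1)$-unresolved. Then there is $u_1>1$ such that
\begin{equation}\label{easy}
\psi(u_1)-\tfrac12\log u_1<\psi(u)-\tfrac12\log u\qquad\text{for all }u\le1 .
\end{equation}

If $u_1\ge T$, then $x$ lies in the set of Lemma \ref{deep}, because $\psi(1)\le L^2/2$. By Lemma \ref{dec}, one decoder recovers each such point with accuracy $1$ and probability $1-o(1)$.

If $u_1<T$, then \eqref{easy} gives, for $u\le1-\eta$,
$$
\Phi_0(u)-\Phi_0(u_1)>\frac{a-1}2\log\frac{u_1}u-\frac{\sigma^2T}2\ge0 .
$$
So $\Phi_0$ is minimized at some $u>1-\eta$. Put $\tau=\kappa/L^2\le\eta$ and $t=\tau n$. By \eqref{diff},
$$
\Psi_x(N,t)-\Psi_x(N,0)\le\frac t2\cdot\frac{1+4\eta}{1-2\eta}\le\frac t2(1+7\eta).
$$
Add noise of level $\sigma$ to the measurements, and assume for the moment that $(Y_b)_{b\le t}$ is also observed. Let $\bar m=t^{-1}\int_0^tm_{N,b}\,db$. By convexity and \eqref{ito},
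$$
|X-\bar m|^2\le\frac2t\Big(\Lambda(N,t)-\Lambda(N,0)-\int_0^t\langle X-m_{N,b},dW_b\rangle\Big).
$$
The stochastic integral has variance at most $tL^2$. By Theorem \ref{replica}, the probability that $X$ is of this second kind and $|X-\bar m|>1+4\eta$ is $o(1)$.

Thus two candidates take care of all points except the unresolved ones. These have mass less than $1/2$, since $n$ is not admissible. If their mass is positive, condition $\mu$ on them and repeat. After $\lceil\log_2(1/\beta)\rceil$ rounds we have a list of bounded size which fails with probability at most $2\beta$. Finally, remove the observation of $Y$ by Lemma \ref{genie}, taking for $\hat x_0$ any point of the support and $R=L$.

\smallskip

\noindent{\bf II. Localization.}
Assume $L\ge2K_1$. By Lemma \ref{frost}, $Q$ is $(s,K_1)$-thin. Take the cover given by Lemma \ref{cover}. Lemma \ref{dec} provides two decoders, each failing with probability $o(1)$:

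\smallskip

a. A decoder $\hat x_0$ of accuracy $K_2=K_1/c(\eta,2)$ on all of $Q$.

b. A decoder of accuracy $1$ on the union of the balls with $r_i\le\delta:=c(\eta,2K_1)$.

\smallskip

Call the other balls of the cover \emph{large}. There are finitely many of them. For $R\ge K_1$, a ball of radius $R$ contains at most $(2R/\delta)^s$ of their centers.

Assume for the moment that an independent observation $Y_{t_0}$ is available, where $t_0=\kappa n/K_2^2$. Let $x_J$ be the center of a large ball nearest to $Y_{t_0}/t_0$. Suppose that $x$ lies in the large ball with center $x_i$. A center at distance $R\ge4K_1$ from $x_i$ is preferred to $x_i$ with probability at most $e^{-t_0R^2/32}$. Hence
$$
\PP(|x_J-x_i|>K_3)\le\sum_{R=2^jK_3,\ j\ge0}\Big[(4R/\delta)^2e^{-\kappa R^2/(32K_2^2)}\Big]^n\le e^{-n}
$$
for a suitable $K_3=K_3(\eta)\ge4K_1$. We put $L_0=2(K_1+K_3)$.

Now let $\mu$ be any prior on $Q$. For each $j$, the law of $X$ conditional on $\{J=j,\ |X-x_j|\le K_1+K_3\}$ has support of diameter at most $L$. This conditioning does not involve $G$. When $J=j$, use the list of Part I for this law.

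Remove the observation $Y_{t_0}$ by Lemma \ref{genie}. Here we use the decoder $\hat x_0$ from (a), with $R=K_2$, and $\Omega$ is the event that $X$ lies in a large ball and $|X-\hat x_0|\le K_2$. Add the output of (b) to the list. We obtain at most $C'e^{2\kappa n}$ candidates, computed from the same $N$ measurements. For large $n$ they come within $1+4\eta$ of $X$ with probability at least $1-22\beta$.

\smallskip

\noindent{\bf III. Selection.}
Take $N'=\lceil\eta n\rceil$ new measurements $G'$, and output the candidate $x'$ which minimizes $|G'x'-G'X|$. The map $G'/\sqrt{N'}$ changes the length of a fixed vector by a factor outside $[1-\eta,1+\eta]$ with probability at most $2e^{-c\eta^2N'}$, where $c$ is absolute. For small $c_1$, a union bound covers the whole list. The output then has accuracy $\frac{1+\eta}{1-\eta}(1+4\eta)\le1+7\eta$, with probability at least $1-23\beta$.

\smallskip

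\noindent{\bf IV. Removing the prior.}
For a given prior we may fix the auxiliary randomness. By Lusin's theorem we may also make the decoder continuous, with failure probability at most $24\beta$.

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ up to $1+7\eta$ and to $1$ from $1+8\eta$ on. For a continuous decoder, the risk $x\mapsto\E\chi(|\hat x-x|)$ belongs to $C(Q)$. We have shown that every prior gives some such risk an integral of at most $24\beta$. By the Hahn--Banach theorem, some finite convex combination of these risks is at most $25\beta$ everywhere on $Q$.

Choose among the corresponding decoders at random, with these weights. The resulting decoder uses $N+N'\le(1+5\eta)n$ measurements. At each $x\in Q$ it has accuracy $1+8\eta$ with probability at least $1-25\beta\ge p$.
\end{proof}

\noindent{\bf Completion of the proofs of Theorems \ref{main} and \ref{geom}.}
Apply Proposition \ref{lower} to all admissible $n\ge n_0$. Since $d$ measurements always suffice, this shows in particular that $D_L$ is finite. Apply Proposition \ref{upper} to $n=\max(n_0,D_L+1)$. After replacing $\eta$ by $\eta/20$ and rescaling $\e$, we get Theorem \ref{main}.

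The upper bound of Theorem \ref{geom} follows from Lemmas \ref{cover} and \ref{dec}. Its lower bound follows from Lemma \ref{frost} and Proposition \ref{lower}, with $L=2K_1$ and with $\eta/20$ in place of $\eta$. \qed

\section{Main examples}\label{secex}

\subsection{Kolmogorov entropy}

Covering $Q$ by balls of a single radius $\delta<\e/2$ gives
\begin{equation}\label{one}
\dim(\e,Q)\le H(\delta,Q)/\log_2(\e/2\delta).
\end{equation}
For $\delta=\e/4$, Theorem \ref{geom} returns an estimate of the form proved in \cite{BFY}. Smaller $\delta$ give estimates of the type found in \cite{JM}. Theorem \ref{geom} says that local covers by balls of \emph{unequal} radii are all that is needed to make such estimates sharp, up to a constant factor in the accuracy.

\subsection{Clusters}

Let $Q$ be the union of the $M$ balls of radius $\delta\le1/10$ centered at the basis vectors of $\R^M$. Put $s=\log M/\log(1/\delta)$, so that $s\le M$.

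A ball of radius $\rho<0.6$ meets at most one cluster. Its mass under the uniform measure on $Q$ is therefore at most $\delta^s\min(1,\rho/\delta)^M\le\rho^s$. Hence $\HH^s(Q)\ge0.6^s$, while $Q\subset B(0,1.1)$. It follows that $\dim(\e,Q)\ge s$ for $\e\le1$.

Take $\e=1/\log(1/\delta)$, and let $\delta\to0$ and $s\to\infty$ with $p$ fixed. Theorem \ref{geom} and \eqref{one} give
$$
N(\e,p,Q)=(1+o(1))\,\frac{\log M}{\log(1/\delta)} .
$$
The Kolmogorov entropy at this scale is $\log_2M$, and the Hausdorff dimension is $M$. Both are of larger order.

\subsection{Piecewise analytic functions}

The class $PA\subset L^2([-\pi,\pi])$ of piecewise analytic functions considered in \cite{BFY} has $H(\e,PA)\asymp\log^2(1/\e)$. It was asked there whether the resulting bound on its sampling entropy can be lowered to $\log(1/\e)$.

Let $Q$ be the closure of the projection of $PA$ to the trigonometric polynomials of some degree at least $\log(1/\e)$. Taking $\delta=\e^2$ in \eqref{one} gives $\dim(\e/K,Q)\le C\log(1/\e)$.

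Conversely, for $1\le k\le\log(1/\e)$ the set $Q$ contains the ball of radius $R=e^{-Ck}$ in the $(2k+1)$-dimensional space of trigonometric polynomials of degree at most $k$. By comparison of volumes, this ball has $(2k+1)$-dimensional content $R^{2k+1}$. So $\dim(K\e,Q)\ge c\log(1/\e)$.

For fixed $p$ and small $\e$, Theorem \ref{geom} therefore gives $N(\e,p,Q)\asymp\log(1/\e)$, uniformly in the degree of the projection.

\section{Some questions and comments}

1. Our results concern the rotation invariant choice of measurements and the recovery of each fixed signal. They do not determine the deterministic sampling entropy of \cite{BFY}, for which the measurements are adapted to $Q$.

\smallskip

2. We have not estimated the additive constant in Theorem \ref{main}. How narrow is the threshold, uniformly in $Q$? Can the restriction on the diameter be dropped from Definition \ref{defD}?

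\smallskip

3. The decoders of Section \ref{secmain} are not efficient. Definition \ref{defD} uses the global minimum of $\iota_\mu(x,t)-\frac n2\log t$, whereas iterated denoising is expected to stop at the first local minimum. For which classes do the two lead to the same number of measurements?

\begin{thebibliography}{99}

\bibitem{ABDKR} G. Alberti, H. B\"olcskei, C. De Lellis, G. Koliander and E. Riegler, \emph{Lossless analog compression}, IEEE Trans. Inform. Theory 65 (2019).

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. McCoy and J. Tropp, \emph{Living on the edge: phase transitions in convex programs with random data}, Inf. Inference 3 (2014).

\bibitem{BGS} K. Bara\'nski, Y. Gutman and A. \'Spiewak, \emph{A probabilistic Takens theorem}, Nonlinearity 33 (2020).

\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborov\'a, \emph{Optimal errors and phase transitions in high-dimensional generalized linear models}, Proc. Natl. Acad. Sci. USA 116 (2019).

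\bibitem{BM} J. Barbier and N. Macris, \emph{The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference}, Probab. Theory Related Fields 174 (2019).

\bibitem{BMDK} J. Barbier, N. Macris, M. Dia and F. Krzakala, \emph{Mutual information and optimality of approximate message-passing in random linear estimation}, IEEE Trans. Inform. Theory 66 (2020).

\bibitem{BFY} D. Batenkov, O. Friedland and Y. Yomdin, \emph{Sampling, metric entropy and dimensionality reduction}, arXiv:1308.2781.

\bibitem{CX} H.-B. Chen and J. Xia, \emph{Limiting free energy of multi-layer generalized linear models}, preprint (2021).

\bibitem{DJM} D. Donoho, I. Johnstone and A. Montanari, \emph{Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising}, IEEE Trans. Inform. Theory 59 (2013).

\bibitem{Eld} R. Eldan, \emph{Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation}, Probab. Theory Related Fields 176 (2020).

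\bibitem{JM} S. Jalali and A. Maleki, \emph{From compression to compressed sensing}, arXiv:1212.4210.

\bibitem{Mat} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{Mou} J.-C. Mourrat, \emph{Hamilton--Jacobi equations for mean-field disordered systems}, Ann. H. Lebesgue 4 (2021).

\bibitem{OT} S. Oymak and J. Tropp, \emph{Universality laws for randomized dimension reduction, with applications}, arXiv:1511.09433.

\bibitem{RP} G. Reeves and H. Pfister, \emph{The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact}, IEEE Trans. Inform. Theory 65 (2019).

\bibitem{Ver} S. Verd\'u, \emph{Mismatched estimation and relative entropy}, IEEE Trans. Inform. Theory 56 (2010).

\bibitem{WV} Y. Wu and S. Verd\'u, \emph{Optimal phase transitions in compressed sensing}, arXiv:1111.6822.

\end{thebibliography}

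\end{document}
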